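\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\tC}{\widetilde{\mathcal C}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\Diag}{Diag}
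\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Polynomial-time recovery for sparse nonnegative Tucker\\ decomposition with arbitrary factor matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse nonnegative Tucker decomposition (NTD) seeks a sparse core in the hope that sparsity singles out the factor matrices. The usual algorithms are only known to reach stationary points. This paper proves that a random sparse core is enough to compute the true decomposition from one tensor in polynomial time. The order $N\ge3$ is fixed, the core dimensions are of order $R$, and the core has between $R^{1+\delta}$ and $R^{N-1-\delta}$ nonzeros for any fixed $\delta>0$. The factor matrices need only have full column rank. They may be dense, coherent and ill-conditioned, and they may be chosen after the core is known. The cost is logarithmic in their condition numbers and in the accuracy. The method uses tensor scaling to make the factors nearly orthogonal, semidefinite programming to locate their columns, and an alternating iteration that converges linearly to the exact solution. It tolerates small adversarial noise and extends to missing values.
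\end{abstract}

\section{Introduction}
The Tucker decomposition writes an $N$th-order tensor as
$\cM=\cC\times_1A_1\cdots\times_NA_N$.
The columns of $A_n$ are the features of mode $n$, and the core $\cC$ records which features interact. This reading is meaningful only if the factors are determined by the data. In general they are not, since any invertible matrix can be moved from the core into a factor. Nonnegativity alone does not settle the matter: a strictly positive factor remains positive when multiplied by the inverse of any nonnegative matrix close to the identity.

The standard remedy is to ask for a sparse core. This paper addresses the question behind that remedy. \emph{If $\cM$ has a sparse core and nothing is known about the factors, can the decomposition be found efficiently?} For matrices the answer is no, because every square nonsingular core can be turned into the identity. We show that for every $N\ge3$ the answer is yes for random cores, up to densities of almost one nonzero per fiber.

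\subsection{Related work}
Simplification of the core has a long history in psychometrics. Kiers, ten Berge and Rocci \cite{KBR} proved uniqueness for a class of sparse $3\times3\times3$ cores. The SIMPLIMAX method \cite{Kiers} searches for oblique transformations that minimize the smallest core entries. Sparse NTD was studied by M{\o}rup, Hansen and Arnfred \cite{MHA}. Our starting point is the alternating proximal gradient method of Xu \cite{Xu}, which solves an $\ell_1$-regularized model and updates the core before each factor. Xu proves convergence to a stationary point and reports that the method is sometimes trapped at a local solution.

Identifiability results for NTD mostly put their assumptions on the factors, such as separability or sufficient scattering; see \cite{SBG} and its survey of earlier work. Those assumptions exclude strictly positive factors. For arbitrary factors of full column rank, the classical tractable case is the diagonal core, with $R$ nonzeros, which is solved by simultaneous diagonalization \cite{LRA}. Algorithms for CP decompositions with more terms \cite{MSS,Sivan} reach about $R^{N/2}$ terms when the terms are random; see \cite{BST} for this threshold.

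The problem can also be viewed as learning a Kronecker dictionary from a single sample. Dictionary learning algorithms \cite{SWW,BKS} need many sparse coefficient vectors. They do not apply to an unfolding of $\cM$, whose coefficients are made dense by the other factors. The results of \cite{SSB} on Kronecker dictionaries are local and use many samples. Tensor-valued independent component analysis \cite{VLNO} uses whitening followed by fourth moments, as we do, but it too averages over many samples.

Our proof borrows several tools. Alternating whitening of the modes is the tensor scaling, or flip-flop, algorithm analyzed in \cite{BGOWW}. Deriving its stability from expansion is due to \cite{KLR} for two modes and to \cite{FORW}, through geodesic convexity, for more. The bounds of \cite{FORW} for $N\ge3$ are in the Frobenius norm. That error need not be small here, so we prove an operator norm bound. Our rounding of semidefinite programs adapts the spectral constraints and Gaussian contractions of Ma, Shi and Steurer \cite{MSS}. The removal of the mean uses a certificate of the type in \cite{HSS,BM}. The last stage is close to SIMPLIMAX and to robust regression by hard thresholding \cite{BJK}.

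\subsection{Overview of tensor}
\textbf{Notation.} Tensors are written in calligraphic letters, matrices in capitals and vectors in small letters. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The norm of a linear map between matrices is taken with respect to $\|\cdot\|_F$.
\begin{itemize}
\item For a tuple $G=(G_1,\dots,G_N)$, let $G\cdot\cX=\cX\times_1G_1\cdots\times_NG_N$. Let $\kappa(G)$ be the product of the condition numbers of the $G_n$.
\item A \emph{fiber} fixes all indices but one. A mode-$n$ \emph{slice} fixes only the $n$th index. The map $\Pi_\Omega$ sets the entries outside $\Omega$ to zero.
\item $X_{(n)}$ is the mode-$n$ unfolding, and $\Gamma_n(\cX)=X_{(n)}X_{(n)}^\top$.
\item For $n\ne m$, the linear map $\Phi^{\cX}_{nm}$ is defined by
$\langle Y,\Phi^{\cX}_{nm}(X)\rangle=\langle\cX,\cX\times_nX\times_mY\rangle$.
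\item $\|\cX\|_\sigma$ is the maximum of $\langle\cX,x_1\circ\cdots\circ x_N\rangle$ over unit vectors, where $\circ$ is the outer product.
\item A \emph{monomial matrix} is a permutation matrix times an invertible diagonal matrix.
\item A \emph{pseudo-expectation} is a linear functional $\pE$ on quartic forms in $x$ such that $\pE|x|^4=1$ and $\pE p^2\ge0$ for every quadratic form $p$. Equivalently, its moment matrix $\pE(x\otimes x)(x\otimes x)^\top$ is positive semidefinite with trace one.
\end{itemize}
We have $\|\cX\times_nX\|_F\le\|\Gamma_n(\cX)\|^{1/2}\|X\|_F$. By the Cauchy--Schwarz inequality, for $n\neq m$,
\begin{equation}\label{eq:cs}
|\langle\cX,(X_1,\dots,X_N)\cdot\cX\rangle|\le
\|\Gamma_n(\cX)\|^{1/2}\|\Gamma_m(\cX)\|^{1/2}\|X_n\|_F\|X_m\|_F\prod_{l\ne n,m}\|X_l\|.
\end{equation}

\subsection{Contributions}
The main result is Theorem \ref{thm:main}. To our knowledge, it is the first polynomial-time guarantee that recovers arbitrary full-rank factors from the sparsity of a general random core. It covers every order $N\ge3$, both nonnegative and signed cores, and an unknown support.

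Three obstacles have to be overcome. First, the factors destroy the Euclidean geometry of the core, and there are no independent samples from which to estimate it. We show that the tensor itself determines this geometry up to a small operator norm error. Second, a nonnegative core has a rank-one mean that can swamp the fourth-order signal. Third, the error left by whitening depends on the core, and a direct bound on its effect is larger than the signal. We control it uniformly over all small distortions of the modes.

\subsection{Outline}
Section \ref{sec:main} gives the model, the algorithm and the theorem. Section \ref{sec:missing} treats missing values, Section \ref{sec:ext} draws further consequences, and Section \ref{sec:concl} concludes. The theorem is proved in the appendices.

\section{Sparse nonnegative Tucker decomposition}\label{sec:main}
\subsection{The model}\label{sec:model}
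Fix $N\ge3$, $\delta\in(0,1/2]$, $\chi\ge1$, and a random variable $\xi$ with $0<|\xi|\le1$ almost surely. All constants, including those in $O(\cdot)$ and $o(\cdot)$, depend only on these data, and $R$ is sufficiently large. The core $\cC\in\R^{R_1\times\cdots\times R_N}$ has $R\le R_n\le\chi R$ and independent entries $c_\alpha$. Each entry is a copy of $\xi$ with probability $\theta$ and is zero otherwise, where
\begin{equation}\label{eq:range}
R^{1+\delta}\le\theta R^N\le R^{N-1-\delta}.
\end{equation}
Put $d=\theta R^{N-1}$, the order of the number of nonzeros in a slice. Then \eqref{eq:range} says that $d\ge R^\delta$ and $\theta R\le R^{-\delta}$. We observe
\begin{equation}\label{eq:model}
\cM=\cC\times_1A_1\cdots\times_NA_N+\cN,\qquad
\nu:=\frac{\|\cN\|_F}{\prod_n\sigma_{\min}(A_n)}\le R^{-\delta},
\end{equation}
where each $A_n\in\R^{I_n\times R_n}$ has full column rank. Sparse NTD is the case $\xi>0$, $A_n\ge0$. The algorithm is given the dimensions, $\delta$, $\theta$ and the law of $\xi$.

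\subsection{The algorithm}
The method has four components. Its parameters are listed in Section \ref{sec:param}.

\subsubsection*{Balancing}
To \emph{balance} $\cT$, first rescale it so that $\|\cT\|_F^2=\mu$. Then, while some $n$ has $\|\Gamma_n(\cT)-(\mu/R_n)I\|_F>1$, perform
\begin{equation}\label{eq:balance}
\cT\leftarrow\cT\times_n\big(R_n\Gamma_n(\cT)/\mu\big)^{-1/2}.
\end{equation}
This update preserves $\|\cT\|_F^2=\mu$.

\subsubsection*{Removing the mean}
Let $h=\lfloor N/2\rfloor$. View a tensor $\cX$ as a list of matrices $X^{[j]}$, with rows indexed by modes $1,\dots,h$ and columns by modes $h+1,\dots,2h$. The index $j$ runs over mode $N$ if $N$ is odd and takes one value otherwise. For a matrix $\rho$ indexed by row--column pairs, let $\rho^{\rm pt}_{(a,b),(a',b')}=\rho_{(a,b'),(a',b)}$, and put
$|\cX|_\rho^2=\sum_j\vc(X^{[j]})^\top\rho\,\vc(X^{[j]})$. Solve
\begin{equation}\label{eq:ppt}
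\max_\rho\ |\cT|_\rho^2\quad\text{s.t.}\quad\rho\succeq0,\ \rho^{\rm pt}\succeq0,\ \tr\rho=1.
\end{equation}
For $n\le2h$, let $x_n$ be a top unit eigenvector of the partial trace of $\rho$ onto mode $n$. Then, in the order $n=N,1,\dots,N-1$, set $x_n$ to the normalized contraction of $\cT$ with the $x_m$, $m\ne n$. Finally set
\begin{equation}\label{eq:deflate}
\cT'=\cT-\langle\cT,x_1\circ\cdots\circ x_N\rangle\,x_1\circ\cdots\circ x_N.
\end{equation}

\subsubsection*{Locating the bases}
After balancing $\cT'$, pick for each $n$ some $m\ne n$ and form the quartic
\begin{equation}\label{eq:q}
q_n(x)=\frac1{s_n}\Big\|\Phi^{\cT'}_{nm}(xx^\top)-\frac{\mu|x|^2}{R_nR_m}I\Big\|_F^2.
\end{equation}
A single sparse slice has a much more uneven Gram matrix than a mixture of many slices. We will show that $q_n(x)$ is close to $\sum_i\langle o_i,x\rangle^4$, where $\{o_i\}$ is the hidden orthonormal basis. Algorithm \ref{alg:basis} extracts this basis. All eigenvectors are taken of unit length.

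\begin{algorithm}[ht]\caption{Basis of a quartic $q$ on $\R^r$}\label{alg:basis}
\DontPrintSemicolon
Start with an empty list of vectors and an empty matrix $W$.\;
\For{$k=r,r-1,\dots,1$}{
Maximize $\pE[q(x)-\sum_{w}\langle w,x\rangle^4]$, where $w$ runs over the rows of $W$, subject to $\|K_{(1)}\|\le1$, where $\cK=k\,\pE[x\circ x\circ x\circ x]$.\;
\Repeat{$f$ is accepted (report failure after $r^{52}$ trials)}{
Draw independent standard Gaussians $g_{ab}$, and let $y$ be a top eigenvector of $\sum_{a,b}g_{ab}\cK_{ab::}$.\;
Maximize $y^\top\Sigma y$ over $\Sigma=\pE'[|x|^2xx^\top]$, where $\pE'$ is a pseudo-expectation with $\pE'q\ge1-\eta$.\;
Accept a top eigenvector $f$ of $\Sigma$ if its eigenvalue is at least $3/4$ and $|\langle f,f'\rangle|\le1/2$ for every listed $f'$.\;
}
Add $f$ to the list. Find $W$ with $\|W\|\le1$ whose $i$th row is within distance $\gamma$ of the $i$th listed vector, for every $i$.\;
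}
Output $W$.
\end{algorithm}

\subsubsection*{Alternating refinement}
Let $W_n^0$ be the output for $q_n$. Writing $w_i,w_i^0$ for the rows of $W,W_n^0$, define
\begin{align}
S_0&=\{\alpha:\ |(W^0\cdot\cT')_\alpha|>1/\log R\},\label{eq:S0}\\
\mathbb W_n&=\{W:\ \|W\|\le2,\ \|W-W_n^0\|_F^2\le\gamma R,\ \langle w_i-w_i^0,w_i^0\rangle=0\ \ \forall i\}.\nonumber
\end{align}
To update mode $n$, first compute the current core $W\cdot\cT$. Enlarge $S_0$ to a set with exactly $k_n$ positions in every mode-$n$ slice, by adding the positions where this core is largest in modulus. Let $\Omega$ be the complement of the enlarged set, and solve the convex problem
\begin{equation}\label{eq:update}
W_n\leftarrow\argmin_{W_n\in\mathbb W_n}\|\Pi_\Omega(W\cdot\cT)\|_F.
\end{equation}
As in \cite{Xu}, the core is refreshed before every factor. Algorithm \ref{alg:main} collects the steps.

\begin{algorithm}[ht]\caption{Recovery of a sparse Tucker decomposition}\label{alg:main}
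\DontPrintSemicolon
\KwData{$\cM$, the model parameters, and a number $t$ of sweeps.}
Let $U_n$ hold the top $R_n$ left singular vectors of $M_{(n)}$. Set $\cT=(U_1^\top,\dots,U_N^\top)\cdot\cM$ and balance $\cT$.\;
If $\lambda\ge L^2$, compute $\cT'$ by \eqref{eq:ppt}--\eqref{eq:deflate}. Otherwise set $\cT'=\cT$.\;
Balance $\cT'$, applying the same transformations to $\cT$. Record the invertible $P_n$ for which $\cT=(P_1U_1^\top,\dots,P_NU_N^\top)\cdot\cM$.\;
Compute $W_n^0$ from $q_n$ by Algorithm \ref{alg:basis}. Compute $S_0$ by \eqref{eq:S0}, and set $W=W^0$.\;
Perform $t$ sweeps of \eqref{eq:update} over $n=1,\dots,N$.\;
Output $\widehat\cC=W\cdot\cT$ and $\widehat A_n=U_nP_n^{-1}W_n^{-1}$ (a pseudoinverse if $W_n$ is singular).
\end{algorithm}

\subsection{Parameter settings}\label{sec:param}
Let $\tC=\cC-\E\cC$, with entries $\tilde c_\alpha$, and let $v=\operatorname{Var}(c_\alpha)$. We take
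\[
\mu=v\prod_nR_n,\qquad \lambda=\|\E\cC\|_F,\qquad
s_n=\operatorname{Var}(\tilde c_\alpha^2)\prod_{m\ne n}R_m,\qquad
k_n=\Big\lceil\Big(1+\frac1{\log R}\Big)\theta\prod_{m\ne n}R_m\Big\rceil,
\]
and
\[
L=R^{\delta/100},\qquad\gamma=R^{-\delta/10},\qquad\eta=R^{-2\delta/5}.
\]
The numbers $\mu/R$, $s_n$ and $k_n$ are of order $d$. Also $\lambda^2=O(\theta^2R^N)=O(dR^{-\delta})$.

\subsection{Complexity}\label{sec:cost}
We work in real arithmetic, and treat singular value decompositions and semidefinite programs as primitives of polynomial cost. After the initial compression, every problem has size $R^{O(N)}$. Balancing takes $O(Rd^2\log(2\kappa(A)))$ updates by Lemma \ref{lem:balance}. Removing the mean and locating the bases take $R^{O(1)}$ semidefinite programs, and the refinement takes $Nt$. The total cost is polynomial in the size of $\cM$, in $\log\kappa(A)$ and in $t$.

\subsection{Recovery results}
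\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, with probability $1-O(R^{-10})$ the core $\cC$ has the following property. For all matrices $A_1,\dots,A_N$ of full column rank and all $\cN$ satisfying \eqref{eq:model}, Algorithm \ref{alg:main} has the cost given in Section \ref{sec:cost}. With probability at least $1-e^{-R/2}$ over its own random choices, there are monomial matrices $Q_n$ such that, for every $t\ge\log_2R$,
\begin{equation}\label{eq:main}
\frac{\|\widehat A_nQ_n^{-1}-A_n\|}{\|A_n\|}=O\Big(2^{-t}\sqrt R+\frac\nu{\sqrt d}\Big),\qquad
\|Q\cdot\widehat\cC-\cC\|_F=O\big(2^{-t}\sqrt{dR}+\nu\big).
\end{equation}
\end{theorem}

\begin{remark}
If $\cN=0$, the output converges linearly to the true decomposition, up to the order and scale of the columns. If also $\cC\ge0$ and $A_n\ge0$, negate each limiting column with a negative sum, together with its slice of the core. The result is the original nonnegative decomposition up to permutations and positive scalings. The nonzero entries of $\cC$ need not be bounded away from zero; for example, $\xi$ may be uniform on $(0,1)$.
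\end{remark}

\section{Sparse nonnegative Tucker decomposition with missing values}\label{sec:missing}
Suppose that $\cN=0$, that $I_n=I$ for all $n$, and that each entry of $\cM$ is observed independently with probability $p$. Some incoherence of the column spaces is now necessary. We assume that the orthogonal projector onto the range of each $A_n$ has diagonal entries at most $\beta R/I$. This condition does not restrict the basis $A_n$ within its range.

\begin{corollary}
Let $\cC$ have the property in Theorem \ref{thm:main}. There are constants $K,c>0$ such that, if
$pI^N\ge K(\beta RI)^{\lceil N/2\rceil}\log^2I$, then \eqref{eq:main} with $\nu=0$ can be achieved in polynomial time from the observed entries, with probability $1-O(I^{-c})-e^{-R/2}$.
\end{corollary}
\begin{proof}
We use \cite[Theorem 1]{Chen}. Suppose that the projectors onto the column and row spaces of an $n_1\times n_2$ matrix have diagonals at most $a/n_1$ and $a/n_2$. If $p\ge c_0a\log^2(n_1+n_2)/\min(n_1,n_2)$, then nuclear norm minimization recovers the matrix with probability $1-O((n_1+n_2)^{-c})$.

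Unfold $\cM$ into an $I^{\lfloor N/2\rfloor}\times I^{\lceil N/2\rceil}$ matrix. Its column and row spaces lie in the ranges of Kronecker products of the $A_n$, so we may take $a=(\beta R)^{\lceil N/2\rceil}$. Complete this matrix and run Algorithm \ref{alg:main}.
\end{proof}

\section{Extensions}\label{sec:ext}
Theorem \ref{thm:main} holds for all factors at once, so it also gives identifiability.
\begin{corollary}
Let $\cC$ and $\cC'$ both have the property in Theorem \ref{thm:main}, for the same parameters. If $A\cdot\cC=A'\cdot\cC'$ with factors of full column rank, then $A_n'=A_nQ_n$ and $\cC=Q\cdot\cC'$ for some monomial matrices $Q_n$.
\end{corollary}
\begin{proof}
With positive probability, one run of the algorithm succeeds for both decompositions. Let $t\to\infty$ in \eqref{eq:main}.
\end{proof}

The theorem also reaches tensors of very high CP rank. Tensors of rank at most $r$ form a semialgebraic set of dimension at most $r\sum_nR_n$. If $\xi$ has a density and $S$ is the support of $\cC$, the CP rank of $A\cdot\cC$ is therefore almost surely at least $|S|/\sum_nR_n$. At the top of the range \eqref{eq:range} this is of order $R^{N-2-\delta}$. For $N\ge5$ and $\delta<1/2$, it exceeds the $R^{N/2}$ threshold of the known CP algorithms for random components.

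\section{Conclusions}\label{sec:concl}
A random sparse core removes the full change-of-basis ambiguity of the Tucker model, and the decomposition can then be computed in polynomial time. Nothing beyond full column rank is needed of the factors. The result is theoretical: the polynomial has high degree, and we report no experiments. We do not show that the proximal gradient method of \cite{Xu} finds this solution, nor that the exponent $N-1$ is optimal. A practical algorithm with the same guarantee would be of interest, as would a version for very unequal core dimensions.

\appendix
\section{Properties of a random sparse core}
We state the estimates for the pair of modes $(1,2)$ and write $\Phi=\Phi_{12}$. They are imposed for every ordered pair. Let $C_k\in\R^{R_1\times R_2}$ be the matrix obtained from $\tC$ by fixing the other indices at $k$. Put $J_{ij}=\sum_k((C_k)_{ij}^2-v)$. In $\Phi^{\tC}(X)=\sum_kC_k^\top XC_k$, separate the squares of entries from the products of distinct entries. This gives
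\begin{equation}\label{eq:split}
\Phi^{\tC}(X)=\frac{\mu\tr X}{R_1R_2}I+\Diag(J^\top\diag X)+\Lambda(X),
\end{equation}
where $\Lambda$ collects the products of distinct entries.

\begin{lemma}\label{lem:random}
With probability $1-O(R^{-10})$, all of the following hold.
\begin{enumerate}
\item[(i)] $\|\Gamma_n(\tC)-(\mu/R_n)I\|\le L\sqrt d$ for all $n$, and $\|\tC\|_\sigma\le L$.
\item[(ii)] $\|J\|\le L\sqrt d$, $\ \|JJ^\top-s_1I\|_\infty\le LR^{-\delta/2}d$, and $\|\Lambda\|\le LR^{-\delta/2}\sqrt d$.
\item[(iii)] For all symmetric $X_1,\dots,X_N$,
\[
\Big|\langle\tC,X\cdot\tC\rangle-v\prod_n\tr X_n\Big|\le L\sqrt{dR}\,\|X_1\|_F\|X_2\|_F\prod_{n\ge3}\|X_n\|.
\]
\item[(iv)] $|\tC|_\rho^2\le L(1+\theta R^{N/2})$ for every $\rho$ feasible in \eqref{eq:ppt}.
\item[(v)] Each fiber of $\cC$ has $O(1)$ nonzeros. Each mode-$n$ slice has at most $k_n$ nonzeros, and at least $(1-o(1))k_n$ entries of modulus above $2/\log R$. The supports of two distinct parallel slices share $o(d)$ positions.
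\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y\prec y$ if $(\E|Y|^p)^{1/p}\le K_{p,a}R^ay$ for all $p\ge2$ and $a>0$. This relation is preserved by products and by maxima of polynomially many variables with uniform constants. By Markov's inequality, it implies $|Y|\le Ly$ with probability $1-O(R^{-10})$.

We use the matrix Rosenthal inequality, which follows from \cite[Theorem A.1]{CGT} by symmetrization and Hermitian dilation. For independent centered matrices $Y_i$ of size $R^{O(1)}$, it states that
\[
\Big(\E\Big\|\sum Y_i\Big\|^p\Big)^{1/p}\le K_p\log R\,\Big(\sigma+(\E\max_i\|Y_i\|^p)^{1/p}\Big),
\]
where $\sigma^2=\max(\|\sum\E Y_iY_i^\top\|,\|\sum\E Y_i^\top Y_i\|)$. So, for polynomially many terms,
\begin{equation}\label{eq:ros}
\|Y_i\|\prec b\quad\Longrightarrow\quad\Big\|\sum Y_i\Big\|\prec\sigma+b.
\end{equation}
In particular, an $a\times b$ matrix of distinct entries of $\tC$ has norm $\prec\sqrt{\theta\max(a,b)}+1$.

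\emph{(i)} Sum $ff^\top-vI$ over the mode-$n$ fibers $f$ of $\tC$. We have $|f|\prec1$ and $\E|f|^2ff^\top\preceq O(\theta)I$, so \eqref{eq:ros} applies with $\sigma^2=O(d)$.

For the second bound we use \cite[Corollary 1.6]{Boe}. For a tensor of fixed order with independent, centered, bounded entries, it bounds $\E\|\cdot\|_\sigma$ by $O(\sigma_0+\log^2R)$, where $\sigma_0^2$ is the largest sum of variances along a fiber. It also gives subgaussian deviations of order one. Here $\sigma_0=O(1)$, so $\|\tC\|_\sigma\prec1$.

\emph{(ii)} By \eqref{eq:ros}, $\|J\|\prec\sqrt d$ and $J_{ij}\prec\sqrt{d/R}+1$. The $J_{ij}$ are independent and centered, with variance $s_1/R_2$ and fourth moment $O(d^2/R^2+d/R)$. An entry of $JJ^\top-s_1I$ is a sum of $R_2$ independent centered terms. By \eqref{eq:ros} it is $\prec d/\sqrt R+\sqrt d\le2dR^{-\delta/2}$.

Up to transposition, the matrix of $\Lambda$ is $\sum_kY_k$. Here $Y_k$ has entry $(C_k)_{ij}(C_k)_{i'j'}$ in row $(i,i')$ and column $(j,j')$, except that it is zero when $(i,j)=(i',j')$. The deleted entries form a submatrix of $C_k\otimes C_k$, so $\|Y_k\|\le2\|C_k\|^2\prec1$. Row $(i,i')$ of $\E Y_kY_k^\top$ vanishes outside the columns $(i,i')$ and $(i',i)$, and its entries are $O(\theta^2R^2)$. The same holds for $\E Y_k^\top Y_k$. Hence $\|\Lambda\|\prec\theta R^{N/2}+1\le2R^{-\delta/2}\sqrt d$.

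\emph{(iii)} For a tuple $V$ with all $\|V_n\|\le1$, the function $\|V\cdot\tC\|_F$ is convex and $1$-Lipschitz in the bounded independent entries. By Talagrand's inequality \cite[Corollary 4.10]{Led}, it deviates from its $L^2$ norm by more than $y$ with probability at most $Ke^{-cy^2}$. Take an $R^{-N}$-net of the tuples $V$, of size $\exp(O(R^2\log R))$. Both the function and its $L^2$ norm are $O(R^{N/2})$-Lipschitz in $V$, so
\begin{equation}\label{eq:net}
\sup_V\Big|\|V\cdot\tC\|_F-\sqrt v\prod_n\|V_n\|_F\Big|\prec R.
\end{equation}

Suppose first that $X_1,X_2$ are orthogonal projectors of ranks $r,r'$, and that $0\preceq X_n\preceq I$ for $n\ge3$. Let $D$ be the left side of (iii). We bound $D$ in two ways, each uniform in $X$. Since $v\prod\tr X_n=O(drr'/R)$, taking $V_n=X_n^{1/2}$ in \eqref{eq:net} gives
\[
D\prec\sqrt{dRrr'}+R^2.
\]
Also, both terms in $D$ are nonnegative and can only increase when $X_3,\dots,X_N$ are replaced by $I$. Thus \eqref{eq:split} and the proof of (ii) give
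\[
D\prec drr'/R+\sqrt{drr'}.
\]
As $\min(R^2,drr'/R)\le\sqrt{dRrr'}$, we obtain $D\prec\sqrt{dRrr'}$.

We pass to general matrices by a decomposition into projectors, as in \cite{BV}. A positive semidefinite $X$ with eigenvalues $x_1\ge x_2\ge\cdots$ equals $\sum_r(x_r-x_{r+1})P^{(r)}$, where $P^{(r)}$ is a projector of rank $r$. Moreover,
\[
\sum_r(x_r-x_{r+1})\sqrt r\le\sum_rx_r/\sqrt r=O(\sqrt{\log R})\|X\|_F.
\]
Apply this in modes $1$ and $2$, after splitting every $X_n$ into its positive and negative parts.

\emph{(iv)} Let $C^{[j]}$ be the matrices associated with $\tC$ as in \eqref{eq:ppt}. Partial transposition preserves inner products and traces. It turns $\vc(C^{[j]})\vc(C^{[j]})^\top$ into $Y_j=C^{[j]}\otimes(C^{[j]})^\top$, up to fixed permutations of rows and columns. Since $\rho^{\rm pt}\succeq0$, we get $|\tC|_\rho^2\le\|\sum_jY_j\|$.

Each $\E Y_j$ is $v$ times a permutation matrix, and $\|Y_j\|\prec\theta R^h+1$. Dropping the superscript, the entry of $\E Y_jY_j^\top$ at $((a,c),(a',c'))$ is
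$\sum_{b,e}\E\,C_{ab}C_{a'b}C_{ec}C_{ec'}$.
Each of the three pairings forces $a=a'$ and $c=c'$. So this matrix is diagonal, with entries $O(\theta^2R^{2h}+\theta)$. The same holds for $\E Y_j^\top Y_j$. There are $O(R^{N-2h})$ indices $j$, and $\theta R\le1$. Now \eqref{eq:ros} gives $\|\sum Y_j\|\prec1+\theta R^{N/2}$.

\emph{(v)} A fiber has at least $k$ nonzeros with probability at most $(\chi R^{-\delta})^k$. Take $k=\lceil(N+10)/\delta\rceil$ and a union bound. The other claims follow from Chernoff bounds. Indeed, $d\ge R^\delta$, the probability that $|\xi|>2/\log R$ tends to one, and the expected overlap of two slices is $O(\theta d)$.
\end{proof}

From now on we fix a core satisfying Lemma \ref{lem:random}. No further randomness of $\cC$ is used.

Call $\cX$ \emph{$\eps$-regular} if, for all $n\ne m$ and all square $X,Y$,
\begin{equation}\label{eq:reg}
\Big\|\Gamma_n(\cX)-\frac\mu{R_n}I\Big\|\le\eps d,\qquad
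\Big|\langle Y,\Phi^{\cX}_{nm}(X)\rangle-\frac{\mu\tr X\tr Y}{R_nR_m}\Big|\le\eps d\|X\|_F\|Y\|_F.
\end{equation}
If $\cX$ is $\eps$-regular, $\eps=o(1)$ and $\|G_n-I\|=O(\eps)$, then $G\cdot\cX$ is $O(\eps)$-regular. The first condition follows from the unfoldings and the second from \eqref{eq:cs}.

\begin{lemma}\label{lem:perturb}
Let $\cB=\tC+\cP+\cN_0$, where $\|\cN_0\|_F=O(R^{-\delta})$ and $\cP$ is a sum of rank-one tensors whose norms add up to at most $\ell$. If all $\|X_n\|\le1$ and some $\|X_n\|_F\le1$, then
\begin{equation}\label{eq:perturb}
|\langle\cB,X\cdot\cB\rangle-\langle\tC,X\cdot\tC\rangle|=O\big((\ell+L)^2+R^{-\delta}\sqrt d\big).
\end{equation}
In particular, $\cC$ and $\cC+\cN_0$ are $O(LR^{-\delta/2})$-regular. If $\ell=O(L^2)$, then \eqref{eq:perturb} is $O(L^4R^{-\delta/2}\sqrt d)$ and $\cB$ is $O(L/\sqrt d)$-regular.
\end{lemma}
\begin{proof}
The cross terms between $\tC$ and $\cP$ are at most $\ell\|\tC\|_\sigma$. Those between $\tC$ and $\cN_0$ are $O(\sqrt d)\|\cN_0\|_F$, because $X\cdot\tC$ and its transposed version have norm $O(\sqrt d)$. The remaining term is $O((\ell+1)^2)$. By Lemma \ref{lem:random}(i),(ii), $\tC$ is $O(L/\sqrt d)$-regular. The consequences follow from $\lambda^2=O(dR^{-\delta})$ and $\sqrt d\ge R^{\delta/2}$.
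\end{proof}

\section{Analysis of balancing and mean removal}
\subsection{Balancing recovers the geometry}
\begin{lemma}\label{lem:balance}
Fix $c>0$. Let $\cB$ be $\eps$-regular with $1/d\le\eps\le R^{-c}$, and let the $G_n$ be invertible. Balancing $G\cdot\cB$ takes $O(Rd^2\log(2\kappa(G)))$ updates. At termination, the accumulated matrices acting on $\cB$ have the form $a_nO_nH_n$. Here $\prod_na_n=1$, $O_n$ is orthogonal, $H_n$ is symmetric and $\|H_n-I\|=O(\eps)$.
\end{lemma}
\begin{proof}
\emph{A nearby tensor with small imbalance.}
Let $\cX$ be $O(\eps)$-regular, and write
\[
R_n\Gamma_n(\cX)/\mu=(1+O(\eps))I+E_n,\qquad\tr E_n=0.
\]
Then $\|E_n\|=O(\eps)$. Put $e=\max_n\|E_n\|_F$ and $V_n=I-E_n/2$. We claim that passing to $V\cdot\cX$ replaces $e$ by $O(\eps e)$.

Take a symmetric traceless $X$ with $\|X\|_F=1$. Then $\langle X,\Gamma_n(V\cdot\cX)\rangle$ is the form in \eqref{eq:cs}, with $V_nXV_n$ in mode $n$ and $I+Y_m$ in each other mode, where $Y_m=-E_m+E_m^2/4$. Expand in the $Y_m$.
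\begin{itemize}
\item The term with no $Y_m$ is $\langle X,V_n\Gamma_n(\cX)V_n\rangle=O(\eps de)$, since the first-order terms in $E_n$ cancel up to a factor $O(\eps)$.
\item In a term with one $Y_m$, the part $E_m$ contributes $O(\eps de)$ by \eqref{eq:reg}, because $\tr E_m=0$. The part $E_m^2$ contributes $O(\eps de)$ by \eqref{eq:cs}.
\item A term with two or more $Y_m$ is $O(\eps de)$ by \eqref{eq:cs}.
\end{itemize}
This proves the claim. Starting from $\cB$, we have $e=O(\eps\sqrt R)$. After $\lceil1/c\rceil$ steps, a constant number, we reach an $O(\eps)$-regular tensor $\cB^*=V^*\cdot\cB$ with $\|V_n^*-I\|=O(\eps)$ and $e\le\eps$.

\emph{Convexity.}
Given any invertible tuple $G'$, use the polar decomposition to write
\[
G_n'(V_n^*)^{-1}=b_nO_n'\exp(\tau_0Z_n).
\]
Here $b_n>0$, $\tau_0\ge0$, and the $Z_n$ are symmetric and traceless with $\sum\|Z_n\|_F^2=1$. Let $Z$ be the symmetric operator $\cX\mapsto\sum_n\cX\times_nZ_n$, so that $\|Z\|\le\sqrt N$. Put
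\[
f(\tau)=\log\|e^{\tau Z}\cB^*\|_F^2.
\]
With $\cX=e^{\tau Z}\cB^*$, we have $f'(\tau)=2\sum_n\langle Z_n,\Gamma_n(\cX)\rangle/\|\cX\|_F^2$. Hence $f'(0)=O(\eps/R)$. Regularity gives
$\|Z\cB^*\|_F^2\ge\mu/(\chi R)-O(\eps d)$, and so
\[
f''(0)=4\|Z\cB^*\|_F^2/\|\cB^*\|_F^2-f'(0)^2\ge c_1/R.
\]
Up to a constant, $f$ is the logarithmic moment generating function of a variable in $[-2\sqrt N,2\sqrt N]$. Thus $|f'''|\le4\sqrt Nf''$. Integrating, we get
\begin{equation}\label{eq:fprime}
f'(\tau)\ge\frac{c_2}R\big(1-e^{-4\sqrt N\tau}\big)-O(\eps/R),\qquad\tau\ge0.
\end{equation}

Suppose that $G'\cdot\cB$ has squared norm $\mu$ and meets the stopping rule. Then $f'(\tau_0)=O(1/\mu)=O(\eps/R)$, and \eqref{eq:fprime} forces $\tau_0=O(\eps)$. The norm condition then gives $\prod b_n=1+O(\eps)$. Absorbing this factor and taking polar decompositions again yields the stated form.

\emph{Number of updates.}
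By \eqref{eq:fprime}, $f'>0$ on $[1,\infty)$, so always $f(\tau_0)\ge f(0)-O(\eps/R)$. Therefore $\|G'\cdot\cB\|_F^2=\mu$ implies $\prod b_n=O(1)$. The potential $\sum_nR_n^{-1}\log|\det G_n'|$ is thus bounded above by a constant. After the initial rescaling, $\prod\|G_n'\|\ge1/2$, so the potential is at least $-\log(2\kappa(G))$.

Consider an update \eqref{eq:balance}, and let $x_i>0$ be the eigenvalues of $R_n\Gamma_n(\cT)/\mu$. They satisfy $\sum(x_i-1)=0$ and $\sum(x_i-1)^2>(R_n/\mu)^2$. The potential increases by
\[
\frac1{2R_n}\sum_i(x_i-1-\log x_i)\ge\frac{c_3}{Rd^2}.\qedhere
\]
\end{proof}

\subsection{Removing the mean}
\begin{lemma}\label{lem:mean}
Let $\cT=G\cdot(\cC+\cN_0)$, where $\|\cN_0\|_F=O(R^{-\delta})$ and all singular values of the $G_n$ are $1+o(1)$. The second line of Algorithm \ref{alg:main} produces $\cT'=G\cdot\cB$, where $\cB$ is as in Lemma \ref{lem:perturb} with $\ell=O(L^2)$, and $\|\cB-\cC\|_\infty=O(1/L)$.
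\end{lemma}
\begin{proof}
If $\lambda<L^2$, take $\cP=\E\cC$. Suppose now that $\lambda\ge L^2$. Then $\E\xi\ne0$, so $\lambda$ is of order $\theta R^{N/2}$. Let $u_n$ be the normalized all-ones vector, and let $z_n=G_nu_n/|G_nu_n|$. We have
\[
\cT=\lambda'z_1\circ\cdots\circ z_N+\cY,\qquad|\lambda'|=(1+o(1))\lambda,\qquad\cY=G\cdot(\tC+\cN_0).
\]

Conjugating a feasible $\rho$ by $G_1\otimes\cdots\otimes G_{2h}$ preserves both positivity conditions in \eqref{eq:ppt}, and it changes the trace by a factor $1+o(1)$. If $N$ is odd, the matrix $G_N$ increases the seminorm $|\cdot|_\rho$ by a factor of at most $\|G_N\|$. Lemma \ref{lem:random}(iv) therefore gives $|\cY|_\rho=O(\sqrt{L\lambda})=o(\lambda)$ for every feasible $\rho$.

Put $z=z_1\otimes\cdots\otimes z_{2h}$. Then $|\cT|_\rho=|\lambda'|(z^\top\rho z)^{1/2}+o(\lambda)$. Since $zz^\top$ is feasible, the optimum has $z^\top\rho z=1-o(1)$. Its partial traces $\rho_n$ satisfy $z_n^\top\rho_nz_n\ge z^\top\rho z$. So the initial vectors have $|\langle x_n,z_n\rangle|=1-o(1)$.

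As $\|\cY\|_\sigma=O(L)$, each contraction equals $\pm(1-o(1))\lambda'z_n$ plus a vector of norm $O(L)$. After the sweep, $|x_n-z_n|=O(L/\lambda)$ up to signs, which do not affect \eqref{eq:deflate}. Also $\langle\cT,x_1\circ\cdots\circ x_N\rangle=\lambda'+O(L)$. The difference between $\lambda'z_1\circ\cdots\circ z_N$ and the removed term telescopes into $N+1$ rank-one tensors of norm $O(L)$. Applying $G^{-1}$ to it gives $\cP$.

Finally, $\|G_n^{-1}x_n\|_\infty=O(R^{-1/2}+L/\lambda)$. In the coordinates of $\cC$, the entries of the removed term are thus
\[
O\big(\lambda R^{-N/2}+L^N/\lambda^{N-1}\big)=O(\theta+L^{2-N})=O(1/L).\qedhere
\]
\end{proof}

\section{Analysis of the basis search}
\subsection{The quartic reveals the basis}
\begin{lemma}\label{lem:quartic}
Let $\cB$ be as in Lemma \ref{lem:perturb} with $\ell=O(L^2)$, and put $\eps=L/\sqrt d$. Let $\cT'=(O_1H_1,\dots,O_NH_N)\cdot\cB$, where $O_n$ is orthogonal, $H_n$ is symmetric and $\|H_n-I\|=O(\eps)$. Let $o_i$ be the columns of $O_n$. Then every pseudo-expectation satisfies
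\begin{equation}\label{eq:close}
\Big|\pE q_n-\pE\sum_i\langle o_i,x\rangle^4\Big|\le\eta.
\end{equation}
\end{lemma}
\begin{proof}
Take $(n,m)=(1,2)$. By orthogonal invariance, assume that all the $O_l$ equal $I$. For a matrix $F(x)$ of quadratic forms, define the seminorm $[F]=(\pE\|F(x)\|_F^2)^{1/2}$. Positivity of the moment matrix gives, for a linear map $\Theta$ and matrices $Z,E,Y$,
\begin{equation}\label{eq:facts}
\begin{gathered}
[xx^\top]=1,\qquad[\Theta(F)]\le\|\Theta\|\,[F],\\
|\pE(x\otimes x)^\top Z(x\otimes x)|\le\|Z\|,\qquad[(x^\top Ex)Y]\le\|E\|\|Y\|_F.
\end{gathered}
\end{equation}
Write $F_{\cX}(x)=\Phi^{\cX}(xx^\top)-\mu|x|^2I/(R_1R_2)$ and $\omega=L^4R^{-\delta/2}=o(\eta)$.

By \eqref{eq:split} and Lemmas \ref{lem:random}(ii) and \ref{lem:perturb}, $F_{\cB}$ differs from $\Diag(J^\top(x_i^2)_i)$ by $O(\omega\sqrt d)$ in the seminorm. The squared seminorm of the latter matrix is $\sum_{i,j}(JJ^\top)_{ij}\,\pE x_i^2x_j^2$. The numbers $\pE x_i^2x_j^2$ are nonnegative and sum to one. Hence
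\begin{equation}\label{eq:FB}
[F_{\cB}]^2=s_1\pE\sum_ix_i^4+O(\omega d)
\end{equation}
for every pseudo-expectation. It remains to prove \eqref{eq:FB} with $\cT'$ in place of $\cB$.

\emph{Case 1: $d\le R^{3/2}$.}
Here $\eps(d+d^2/R)=O(\omega d)$. Put $b=\mu^2/(R_1^2R_2)=O(d^2/R)$. Since $\tr\Phi^{\cX}(xx^\top)=x^\top\Gamma_1(\cX)x$, every $O(\eps)$-regular $\cX$ satisfies
\begin{equation}\label{eq:center}
[F_{\cX}]^2=[\Phi^{\cX}(xx^\top)]^2-b+O(\eps d^2/R).
\end{equation}
This applies to both $\cB$ and $\cT'$.

Let $B(x)$ be the contraction of $\cB$ with $x$ in mode $1$, unfolded along mode $2$. Then $\Phi^{\cB}(xx^\top)=B(x)B(x)^\top$. The corresponding matrix for $\cT'$ is $H_2B(H_1x)H'$, where $H'=\bigotimes_{l\ge3}H_l$. For any matrix $Y(x)$ of linear forms, we have $[YY^\top]=[Y^\top Y]$. By \eqref{eq:facts}, multiplying $Y$ on either side by a matrix within $O(\eps)$ of $I$ changes this number by a factor $1+O(\eps)$. Consequently,
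\[
[\Phi^{\cT'}(xx^\top)]^2=(1+O(\eps))\,[\Phi^{\cB}(H_1xx^\top H_1)]^2.
\]
The functional $p\mapsto\pE p(H_1x)$ is $1+O(\eps)$ times a pseudo-expectation. Its moment matrix is within $O(\eps)$ of that of $\pE$ in trace norm. Apply \eqref{eq:FB} and \eqref{eq:center} to this pseudo-expectation. We obtain
\[
[\Phi^{\cT'}(xx^\top)]^2=s_1\pE\sum_ix_i^4+b+O(\omega d).
\]
Using \eqref{eq:center} for $\cT'$ completes this case.

\emph{Case 2: $d>R^{3/2}$.}
By Lemma \ref{lem:perturb}, the multilinear form
$\Psi(X)=\langle\cB,X\cdot\cB\rangle-v\prod_l\tr X_l$
obeys the bound of Lemma \ref{lem:random}(iii), up to a constant. For symmetric $X,Y$ of Frobenius norm one, changing one argument at a time gives
\[
\Psi(H_1XH_1,H_2YH_2,H_3^2,\dots,H_N^2)-\Psi(X,Y,I,\dots,I)=O(\eps L\sqrt{dR})=O(L^2\sqrt R).
\]
So there is a linear map $\Theta$ on symmetric matrices with $\|\Theta\|=O(L^2\sqrt R)$ such that
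\[
F_{\cT'}(x)-F_{\cB}(x)=\Theta(xx^\top)+v\Big(|H_1x|^2H_2^2\prod_{l\ge3}\tr H_l^2-|x|^2I\prod_{l\ge3}R_l\Big).
\]
By \eqref{eq:facts}, the last term has seminorm $O(\eps d/\sqrt R)$. Since $\sqrt R\le R^{-1/4}\sqrt d$ and $\delta\le1/2$, we get $[F_{\cT'}-F_{\cB}]=O(\omega\sqrt d)$. Together with \eqref{eq:FB}, this proves the lemma.
\end{proof}

\subsection{Rounding}
\begin{lemma}\label{lem:basis}
Let $R\le r\le\chi R$, and let $q$ satisfy \eqref{eq:close} for an orthonormal basis $o_1,\dots,o_r$. With probability at least $1-re^{-r}$, Algorithm \ref{alg:basis} returns $W$ with $\|W\|\le1$ whose rows, up to order and sign, are within $2\gamma$ of the $o_i$.
\end{lemma}
\begin{proof}
The algorithm is invariant in distribution under rotations, so assume $o_i=e_i$.

\emph{Accepted vectors are accurate.}
Suppose that $\pE'q\ge1-\eta$, and let $M$ be the moment matrix of $\pE'$. Let $P$ be the projector onto the span of the $e_i\otimes e_i$. By \eqref{eq:close}, $\tr(PM)\ge1-2\eta$. The Cauchy--Schwarz inequality shows that $M-PMP$ has trace norm at most $2\sqrt{2\eta}$. Taking partial traces, we find that $\Sigma$ is within $O(\sqrt\eta)$ of a diagonal matrix $D\succeq0$ with $\tr D\le1$.

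If the top eigenvalue of $\Sigma$ is at least $3/4$, the largest entry $D_{jj}$ exceeds all the others by $1/2-o(1)$. Hence $f$ is within $O(\sqrt\eta)\le\gamma$ of $\pm e_j$. The inner product test accepts $f$ exactly when $j$ is new. The matrix $W$ then exists, since the corresponding signed coordinate vectors are a valid choice of rows.

\emph{A rough guess suffices.}
Suppose that $y_i^2\ge0.9$ for a new index $i$. Evaluation at $e_i$ is feasible, so the optimum has $y^\top\Sigma y\ge0.9$, and $D_{jj}\ge0.9-o(1)$. If $j\ne i$, then $y^\top Dy\le y_j^2+1-D_{jj}\le0.2+o(1)$, a contradiction. So $f$ is accepted.

\emph{A rough guess is likely enough.}
Order and sign the current rows so that $|w_j-e_j|\le2\gamma$. We have
\[
w_j\otimes w_j-e_j\otimes e_j=(w_j-e_j)\otimes w_j+e_j\otimes(w_j-e_j).
\]
The Gram matrix of either family on the right is an entrywise product of two Gram matrices. One has diagonal at most $4\gamma^2$ and the other has norm at most one. By Schur's inequality, the product has norm at most $4\gamma^2$. It follows from \eqref{eq:facts} that
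$\pE\sum_j\langle w_j,x\rangle^4=\pE\sum_jx_j^4+O(\gamma)$, with both sums over the indices already found.

The objective of the first program is therefore $\pE\sum_ix_i^4+o(1)$, summed over the $k$ new indices. The uniform distribution on the new $e_i$ is feasible. So, at the optimum, some new $i$ has $\cK_{iiii}\ge1-o(1)$. Row $i$ of $K_{(1)}$ has norm at most one, whence $\|\cK_{ii::}-e_ie_i^\top\|_F=o(1)$.

The Gaussian series $\sum_{(a,b)\ne(i,i)}g_{ab}\cK_{ab::}$ is independent of $g_{ii}$, and
$\sum_{a,b}\cK_{ab::}^2=K_{(1)}K_{(1)}^\top\preceq I$.
By \cite[Theorem 4.1]{Tropp}, its norm exceeds $u$ with probability at most $2re^{-u^2/2}$. Hence, with probability at least $r^{-51}$, this norm is at most $2\sqrt{\log r}$ while $g_{ii}\ge10\sqrt{\log r}$.

On that event the full series is $g_{ii}(e_ie_i^\top+E)$ with $\|E\|\le1/5+o(1)$. The eigenvalue equation bounds the component of $y$ orthogonal to $e_i$ by $\|E\|/(1-\|E\|)\le1/4+o(1)$. Thus $y_i^2\ge0.9$. Each of the $r$ rounds therefore fails with probability at most $e^{-r}$.
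\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\subsection{Initialization}
Since $\cC$ is $o(1)$-regular, the $R_n$th singular value of the mode-$n$ unfolding of $A\cdot\cC$ is at least $c\sqrt d\prod_m\sigma_{\min}(A_m)$. Wedin's perturbation bound for singular subspaces gives
\begin{equation}\label{eq:wedin}
|(I-U_nU_n^\top)A_ny|=O(\nu/\sqrt d)\,|A_ny|\quad\text{for all }y.
\end{equation}
So $G_n=U_n^\top A_n$ has $\sigma_{\min}(G_n)\ge\sigma_{\min}(A_n)/2$. The compressed tensor is $G\cdot(\cC+\cN_0)$, with $\|\cN_0\|_F\le2^N\nu$ and $\kappa(G)\le2^N\kappa(A)$.

By Lemmas \ref{lem:perturb} and \ref{lem:balance}, the first balancing puts us in the setting of Lemma \ref{lem:mean}. That lemma yields an $O(L/\sqrt d)$-regular tensor $\cB$. Apply Lemma \ref{lem:balance} to $\cB$ for the second balancing. It leaves
\begin{equation}\label{eq:V}
\cT=V\cdot(\cC+\cN_0),\qquad\cT'=V\cdot\cB,\qquad P_nU_n^\top A_n=a_nV_n,\qquad\prod_na_n=1,
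\end{equation}
where $V_n=O_nH_n$ and $\|H_n-I\|=O(L/\sqrt d)=O(\gamma)$.

By Lemmas \ref{lem:quartic} and \ref{lem:basis}, all $N$ basis searches succeed with probability at least $1-e^{-R/2}$. The refinement commutes with permutations and sign changes of the rows, and these can be absorbed into $Q_n$. We may thus assume that row $i$ of $W_n^0$ is within $2\gamma$ of column $i$ of $O_n$.

Row $i$ of $W_n^0V_n$ is then within $O(\gamma)$ of $e_i$. Since $\|\cB\|_\sigma=O(L^2)$,
\[
\|W^0\cdot\cT'-\cC\|_\infty=O(\gamma L^2+1/L)=O(1/L).
\]
Let $S$ be the support of $\cC$. It follows that $S_0\subseteq S$ and that $S_0$ contains every position with $|c_\alpha|>2/\log R$. By Lemma \ref{lem:random}(v), the enlargement of $S_0$ is well defined and adds only $o(d)$ positions to each mode-$n$ slice.

\subsection{Local estimates}
Choose the diagonal matrix $D_n$ for which $W_n^*=D_nV_n^{-1}$ satisfies the equality constraints of $\mathbb W_n$. Then $\|D_n-I\|=O(\gamma)$, and the rows of $W_n^*$ are within $O(\gamma)$ of those of $W_n^0$. Hence $W_n^*\in\mathbb W_n$. Put $\cC^*=D\cdot\cC$ and $\cN^*=D\cdot\cN_0$. The tensor $\cC^*$ is $O(\gamma)$-regular, has bounded entries, and has support $S$.

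For $W_n\in\mathbb W_n$, write $W_n=(I+\Delta_n)W_n^*$. Then
\begin{equation}\label{eq:Delta}
\|\Delta_n\|=O(1),\qquad\|\Delta_n\|_F=o(\sqrt R),\qquad|\diag\Delta_n|=O(\gamma)\|\Delta_n\|_F.
\end{equation}
To see the last bound, note that $(\Delta_n)_{ii}=\langle w_i-w_i^*,V_ne_i\rangle/(D_n)_{ii}$. The vector $w_i-w_i^*$ is orthogonal to $w_i^0$, and $|V_ne_i-w_i^0|=O(\gamma)$.

We claim that, uniformly over these sets and for $m\ne n$,
\begin{align}
\|\cC^*\times_n\Delta_n\|_F^2&=(1+o(1))(\mu/R_n)\|\Delta_n\|_F^2,\label{eq:a}\\
|\langle\cC^*\times_n\Delta_n,\cC^*\times_m\Delta_m\rangle|&=o(d)\|\Delta_n\|_F\|\Delta_m\|_F,\label{eq:b}\\
\|\cC^*\times_n\Delta_n\times_m\Delta_m\|_F^2&=o(d)\|\Delta_n\|_F\|\Delta_m\|_F,\label{eq:c}\\
\|\Pi_{S'}(\cC^*\times_n\Delta_n)\|_F^2&=o(d)\|\Delta_n\|_F^2.\label{eq:d}
\end{align}
Here $S'=S\cup\Omega^c$, for any set $\Omega$ used in an update of mode $n$.

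Estimate \eqref{eq:a} is the first part of \eqref{eq:reg}. Estimate \eqref{eq:b} follows from the second part, since \eqref{eq:Delta} gives $|\tr\Delta_n|=o(\sqrt R)\|\Delta_n\|_F$. For \eqref{eq:c}, apply \eqref{eq:reg} to $\Delta_n^\top\Delta_n$ and $\Delta_m^\top\Delta_m$. This bounds the left side by
\[
O(d/R)\|\Delta_n\|_F^2\|\Delta_m\|_F^2+O(\gamma d)\|\Delta_n\|_F\|\Delta_m\|_F,
\]
which suffices by \eqref{eq:Delta}.

In \eqref{eq:d}, the diagonal of $\Delta_n$ contributes $O(\gamma^2d)\|\Delta_n\|_F^2$. For the off-diagonal part, let $S_i$ and $S_i'$ be the positions of $S$ and $S'$ in the $i$th mode-$n$ slice. Every fiber has $O(1)$ nonzeros, so the Cauchy--Schwarz inequality gives
\[
\sum_i\sum_{\alpha\in S_i'}\Big(\sum_{j\ne i}(\Delta_n)_{ij}c^*_{j\alpha}\Big)^2
\le O(1)\sum_{i\ne j}(\Delta_n)_{ij}^2\,|S_i'\cap S_j|.
\]
Finally, $|S_i'\cap S_j|\le|S_i\cap S_j|+|S_i'\setminus S_i|=o(d)$. This proves \eqref{eq:d}.

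\subsection{Linear convergence}
Consider an update of mode $n$. Let $e=\max_m\|\Delta_m\|_F$ before the update, and let $x=\|\Delta_n\|_F$ after it. The core $\cY=W\cdot\cT$ used to choose $\Omega$ satisfies $\|\cY-\cC^*\|_F=O(\sqrt d\,e+\nu)$.

The set $S$ contains $S_0$ and has at most $k_n$ positions in each mode-$n$ slice. The greedy choice of $\Omega$ therefore gives
$\|\Pi_\Omega\cY\|_F\le\|\Pi_{S^c}\cY\|_F\le\|\cY-\cC^*\|_F$. Hence
\begin{equation}\label{eq:missed}
\|\Pi_\Omega\cC^*\|_F=O(\sqrt d\,e+\nu).
\end{equation}

Let $\cX$ be $\cC^*+\cN^*$ multiplied by $I+\Delta_m$ in every mode $m\ne n$. Let $\cA=\Pi_\Omega(\cX\times_n\Delta_n)$, with the new $\Delta_n$. The choice $W_n^*$ is feasible in \eqref{eq:update}, so $\|\cA+\Pi_\Omega\cX\|_F\le\|\Pi_\Omega\cX\|_F$. That is,
\begin{equation}\label{eq:opt}
\|\cA\|_F^2\le2|\langle\cA,\cX\rangle|.
\end{equation}
Expand the products and use \eqref{eq:Delta}, \eqref{eq:c} and \eqref{eq:d}. With errors measured in the Frobenius norm,
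\[
\cA=\cC^*\times_n\Delta_n+o(\sqrt d)(x+e),\qquad
\cX=\cC^*+\sum_{m\ne n}\cC^*\times_m\Delta_m+o(\sqrt d)\,e+O(\nu).
\]
By \eqref{eq:d} and \eqref{eq:missed},
\[
|\langle\cA,\cC^*\rangle|=|\langle\Pi_S\cA,\Pi_\Omega\cC^*\rangle|=o(\sqrt d)(x+e)(\sqrt d\,e+\nu).
\]
By \eqref{eq:a} and \eqref{eq:b}, the rest of $\langle\cA,\cX\rangle$ is $o(d)(x+e)^2+O(\nu\sqrt d)(x+e)$. Also $\|\cA\|_F^2\ge cdx^2-o(d)(x+e)^2$. Substituting into \eqref{eq:opt}, we obtain
\[
x^2\le o(1)(x+e)^2+O(\nu/\sqrt d)(x+e)\le\tfrac19(x+e)^2+O(\nu^2/d).
\]
Thus $x\le e/2+b$, where $b=O(\nu/\sqrt d)$.

If the largest error at the start of a sweep is $e_0$, induction over the modes shows that every updated error is at most $e_0/2+2b$. After $t$ sweeps,
\begin{equation}\label{eq:final}
\max_n\|\Delta_n\|_F\le2^{-t}\sqrt R+4b.
\end{equation}
For $t\ge\log_2R$ this is $o(1)$, so each $W_n$ is invertible.

Put $Q_n=(a_nD_n)^{-1}$. This matrix does not depend on $t$, and its condition number is $1+o(1)$. By \eqref{eq:V},
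\[
\widehat A_n=U_nU_n^\top A_nQ_n(I+\Delta_n)^{-1},\qquad
Q\cdot\widehat\cC=\big(I+D_n^{-1}\Delta_nD_n\big)_{n=1}^N\cdot(\cC+\cN_0).
\]
Now \eqref{eq:wedin}, \eqref{eq:final} and $\|\Gamma_n(\cC)\|=O(d)$ give \eqref{eq:main}. \qed

\end{document}
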